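# Typical-Case Barren Plateaus Without Observable Concentration in Echo Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wu, Li and Yung showed that the derivative of a quantum cost function with respect to a selected parameter can vanish although the observable does not concentrate. We ask whether the entire gradient can vanish in this way. With polynomially many parameters, it cannot do so in variance. We show that it can do so with high probability over uniform initialization, once each parameter drives two gates. We construct $n$-qubit echo circuits whose cost has constant variance and whose gradient norm is $e^{-\Omega(n^{1/3})}$ on 99% of parameter space. With three gates per parameter, polynomial-size circuits reach $2^{-n}$. For $m$ parameters, each used a bounded number of times, the supremum of the achievable exponents $\gamma$ in $e^{-m^\gamma}$ is exactly $1/2$. For plateaus that fill a slab defined by an additive statistic of the angles, at a height separated from the mean cost, we prove sharper limits. There $\gamma=1/3$ is optimal with two gates per parameter, and echo circuits of any depth cannot go below $e^{-O(n^{2/5})}$.

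## Introduction

Parameterized quantum circuits are trained by comparing cost values at nearby parameters. Training stalls on a barren plateau (BP), where these differences are too small to measure [1, 2]. A common way to certify the absence of BPs is to show that the cost has a large variance over random parameters, that is, to rule out *observable concentration* (OC).

Li, Wu, Li and Yung [3] showed that this certificate is incomplete. They factored the variance of a partial derivative into an observable second moment and a term $1-r$, where $r$ is the correlation between the two parameter-shift evaluations. They then gave circuits in which $r\to1$ without OC. One of them is an echo circuit, in which a block $U$ is followed by a middle gate and by $U^\dagger$. Shirgure, Kökcü and Niu [4] found a related separation in dynamic circuits.

These examples suppress selected derivatives. In the echo example of Ref. [3], the derivative is that of the middle gate, taken at angle zero. This leaves a natural question: *can all parameters lose their sensitivity at once while the observable keeps fluctuations of order one?*

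If sensitivity is measured by variance, the answer is negative, by results of Arrasmith *et al.* [5] and of Miao and Barthel [6]. An optimizer, however, sees the gradient at a typical point. A landscape made of flat terraces and thin cliffs could have large cost and gradient variances and still give almost every initialization no signal. It is easy to build such a landscape when one parameter drives a growing number of gates, by approximating $\mathrm{sgn}\cos\theta$. With bounded reuse, the cost has bounded degree in each angle, and no single angle can produce a cliff.

We show that many angles can produce one together, and that a single echo suffices. We then determine how flat the terraces can become. Parameter correlation has been proposed as a way to enlarge gradient variances [7]. Our examples show that, once parameters are reused, these variances need not describe typical gradients.

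The constructions use several known tools: linear combinations of unitaries [8], Fourier step filters read out by Hadamard tests [9], single-qubit signal processing [10], and a counter that compresses postselections [11]. Accumulating a nonlinear function of many signals in one phase is also a theme of quantum sensing [12].

## Background

We consider circuits $W(\boldsymbol\theta)$ on $n$ qubits, made of fixed unitaries and Pauli rotations $e^{\pm i\theta_jP/2}$. The angles $\theta_1,\dots,\theta_m$ are independent and uniform on $[0,2\pi)$. The cost is $C=\mathrm{Tr}[OW\rho_0W^\dagger]$ with $\|O\|_\infty\le1$.

**Definition 1 (Parameter reuse).** A circuit is *$D$-fold* if each parameter appears in at most $D$ rotations. An *echo circuit* has the form
$$W=V'\,U(\boldsymbol\theta)^\dagger\,G\,U(\boldsymbol\theta)\,V,$$
where $U$ is 1-fold and $V,G,V'$ are fixed. In particular, echo circuits are 2-fold.

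The cost of a $D$-fold circuit is a trigonometric polynomial of degree at most $D$ in each angle. Bernstein's inequality gives $|\partial_jC|\le D$, and Parseval's identity gives
$$\mathrm{Var}\,C\le\mathbf E\|\nabla C\|^2. \tag{1}$$
Thus, if $\|\nabla C\|\le\delta$ with probability $1-p$, then $\mathrm{Var}\,C\le\delta^2+pmD^2$. In a polynomial-size circuit with inverse-polynomial cost variance, a plateau must therefore miss an inverse-polynomial fraction of parameter space. We call a landscape that is flat outside a small fraction $p$ a *typical-case* BP. This is weaker than the variance definition used in Ref. [3].

## Setup

Our cliffs lie near the zero set of
$$S(\boldsymbol\theta)=\frac1{\sqrt m}\sum_{j=1}^m\cos\theta_j .$$
A step function of $S$ is a combination of products $\prod_je^{i\tau\cos\theta_j}$. The factor $e^{i\tau\cos\theta}$ has infinite degree, so we need a substitute of low degree whose errors accumulate slowly.

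**Definition 2 (Phase factor).** A *phase factor of order* $k\ge3$ is a polynomial $g_\tau(\theta)$ in $\tau$, with trigonometric polynomials in $\theta$ as coefficients, such that for real $\tau\to0$,
$$g_\tau=1+i\tau\cos\theta+O(\tau^2),\qquad \|g_\tau\|_\infty\le1+O(|\tau|^k),\qquad \mathbf E_\theta\log g_\tau=O(|\tau|^k).$$

Such a factor has an expansion
$$\log g_\tau(\theta)=i\tau\cos\theta+\sum_{r=2}^{k-1}\tau^rb_r(\theta)+O(|\tau|^k),\qquad \mathbf E\,b_r=0, \tag{2}$$
uniformly in $\theta$ for small complex $\tau$. Put
$$\kappa=m^{-1/(2k-2)},\qquad \Lambda=\kappa\sqrt m=m\kappa^k=m^{(k-2)/(2k-2)} .$$
Below, $c$ and $K$ denote positive constants that may change from line to line. They may depend on the phase factor, but not on $m$, $n$ or $p$.

**Lemma 1 (Collective step).** *Let $g$ be a phase factor of order $k$, let $m$ be large, and let $\Lambda^{-1/4}\le p\le1/4$. There are $\mathrm{poly}(m)$ pairs $(a_l,\tau_l)\in\mathbb C\times[-\kappa,\kappa]$ with*
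$$\sum_l|a_l|\,\|g_{\tau_l}\|_\infty^m\le1 \tag{3}$$
*and a height $h\in[c/\log(1/p),1]$ such that the function $F=\mathrm{Re}\sum_la_l\prod_jg_{\tau_l}(\theta_j)$ satisfies*
$$|F-h\,\mathrm{sgn}\,S|\le e^{-cp^3\Lambda} \tag{4}$$
*on the set*
$$\Omega=\Big\{\tfrac p4\le|S|\le\tfrac2p,\quad \Big|\sum_jb_r(\theta_j)\Big|\le\tfrac{2\sqrt m}{\kappa}\ \text{ for }2\le r<k\Big\}.$$

Condition (3) allows $F$ to be measured as an expectation value. All proofs are given in Methods.

## BPs in Correlated Layers

An echo supplies a phase factor of order four. Let $A=R_y(\theta)^\dagger ZR_y(\theta)$ and $x=\cos\theta$. Since $A^2=1$ and $AZ+ZA=2x$,
$$\langle0|e^{i\epsilon A}Ze^{i\epsilon A}|0\rangle=1+ix\sin2\epsilon-2x^2\sin^2\epsilon. \tag{5}$$
The squared modulus of this number is $1-\sin^4\epsilon\,\sin^22\theta$.

Each of the two echoes $e^{\pm i\epsilon A}$ excites the qubit with probability of order $\epsilon^2$. Their excitation amplitudes differ only by a sign, which $Z$ removes. They therefore interfere with a loss of only $O(\epsilon^4)$.

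**Theorem 1 (Echo plateau without OC).** *For all large $m$ and every $p\in[m^{-1/12},1/4]$, there is a polynomial-size echo circuit on $n=m+O(\log m)$ qubits such that*
$$\mathrm{Var}\,C\ge\frac{c}{\log^2(1/p)},\qquad \Pr\Big[\|\nabla C\|\le e^{-cp^3m^{\gamma}}\Big]\ge1-p, \tag{6}$$
*with $\gamma=1/3$. Its input is $|0\cdots0\rangle$, its observable is a Pauli operator, and $U(\boldsymbol\theta)=\bigotimes_jR_y(\theta_j)$ is one layer of single-qubit rotations.*

The cost is symmetric in the parameters. By Eq. (1), *every* partial derivative has variance at least $\mathrm{Var}\,C/m$. The circuit thus passes the variance test both for the cost and for each individual parameter.

Nevertheless, at a typical point the cost is almost constant along every coordinate circle, so all parameter-shift evaluations agree. The gradient bound also holds throughout a ball of radius $p/8$ around that point. For fixed $p$, exact gradient flow needs time $e^{\Omega(n^{1/3})}$ to leave the ball. About half of these starting points lie on the upper terrace, a constant above the lower one.

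## BPs Beyond a Single Echo

Additional reuse helps in two ways. It removes the need for one qubit per parameter, and it permits phase factors of higher order.

**Theorem 2 (Plateaus with more reuse).** *For all large $m$ and every $p\in[m^{-\gamma/4},1/4]$, Eq. (6) holds for a polynomial-size circuit with a single-qubit Pauli observable in each of the following cases.*

*(a) The circuit is 3-fold, it has $O(\log m)$ qubits, and $\gamma=1/4$.*

*(b) The circuit is $D$-fold for any fixed $D\ge2$, it has $m+O(\log m)$ qubits, and $\gamma=\frac{D-1}{2D-1}$.*

Taking $p=0.01$ and $m=Kn^4$ in part (a), and leaving unused qubits idle, gives the usual exponential scale.

**Corollary (Exponential flatness).** *There are polynomial-size 3-fold circuits on $n$ qubits with $\mathrm{Var}\,C=\Omega(1)$ and $\Pr[\|\nabla C\|\le2^{-n}]\ge0.99$.*

The active Hilbert space here has polynomial dimension. This suppression is therefore not caused by an exponentially large state space.

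## Limits on Flatness

The first limit is elementary and assumes nothing about the shape of the plateau.

**Theorem 3 (General limit).** *Fix $D$ and $a>0$. For large $m$, every $D$-fold circuit with $\mathrm{Var}\,C\ge m^{-a}$ satisfies*
$$\Pr\Big[\|\nabla C\|\ge e^{-K\sqrt{m\log m}}\Big]\ge1-m^{-a},$$
*where $K$ depends only on $D$ and $a$.*

The exponents in Theorem 2(b) tend to $1/2$. Hence $1/2$ is exactly the supremum of the exponents achievable with bounded reuse.

Sharper limits hold for plateaus of the kind we constructed. Fix a bounded real function $\varphi$ on the circle with mean zero and positive variance, a bounded interval $I$ of positive length, and $\eta>0$. Write $S_\varphi=m^{-1/2}\sum_j\varphi(\theta_j)$.

**Definition 3 (Additive terrace).** The cost has an *additive $\delta$-terrace* if, for some $\lambda\in[-1,1]$,
$$|\lambda-\mathbf EC|\ge\eta,\qquad \mathbf E\big[\,|C-\lambda|\,\mathbf 1\{S_\varphi\in I\}\big]\le\delta .$$

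**Theorem 4 (Limits for additive terraces).** *There is $K=K(\varphi,I,\eta)$ such that, for large $m$, an additive $\delta$-terrace requires*

*(a) $\delta\ge e^{-K}$ in a 1-fold circuit;*

*(b) $\delta\ge e^{-Km^{1/3}}$ in a 2-fold circuit;*

*(c) $\delta\ge e^{-K\min\{m^{1/3},\,1+n/\sqrt m\}}\ge e^{-2Kn^{2/5}}$ in an $n$-qubit echo circuit.*

*These bounds hold for arbitrary depth, fixed gates, input state and observable of norm at most one. For $\varphi=\cos$, $I=[1/2,1]$ and a suitable constant $\eta$, the circuits of Theorem 1 attain $\delta=e^{-\Omega(m^{1/3})}$.*

Within this class, two gates per parameter are necessary for $\delta\to0$, and the exponent of Theorem 1 is optimal. Deepening the echo cannot produce the exponential flatness of the Corollary.

## Conclusion and Discussion

The separation found in Ref. [3] extends from selected derivatives to the whole gradient, provided that gradients are judged at typical points. Two gates per parameter give stretched-exponential flatness in the number of qubits, and three give exponential flatness. For circuits with shared parameters, inverse-polynomial lower bounds on all gradient variances do not guarantee a measurable gradient at a typical initialization.

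Our circuits are engineered, and we make no claim that standard ansätze behave in this way. Two quantitative gaps remain. For 2-fold circuits and plateaus of arbitrary shape, we place the best exponent of $m$ only between $1/3$ and $1/2$. For additive terraces in deep echoes, we place the best exponent of $n$ only between $1/3$ and $2/5$.

## Methods

### Proof of Lemma 1

Fix $\boldsymbol\theta\in\Omega$. Let $N=\lceil K_0\Lambda/p\rceil$, with $K_0$ a large constant, and define
$$\Gamma(\zeta)=\prod_jg_{\kappa\sin\zeta}(\theta_j),\qquad H(\zeta)=\cos^{2N}(\zeta/2)\,\Gamma(\zeta)=\sum_{s\in\mathbb Z}q_se^{is\zeta}.$$
The sum has $\mathrm{poly}(m)$ terms, and $\sum_sq_s=H(0)=1$. We first show that the complex weights $q_s$ are localized near $\Lambda S$.

Let $\zeta=t+iy$ with $|t|\le\pi$ and $|y|\le1$. For $r\ge2$ we have $\kappa^r\sqrt m/\kappa\le\Lambda$. Equation (2) and the definition of $\Omega$ therefore give
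$$\log\Gamma(\zeta)=i\Lambda S\sin\zeta+O(\Lambda|\zeta|^2).$$
Since $\mathrm{Im}\sin\zeta=y+O(|\zeta|^2)$ and $|S|\le2/p$,
$$\log|\Gamma(\zeta)|\le-\Lambda Sy+K(\Lambda/p)(t^2+y^2).$$
Also,
$$|\cos(\zeta/2)|^2=1-\sin^2(t/2)+\sinh^2(y/2)\le e^{-t^2/\pi^2+y^2/2}. \tag{7}$$
For large $K_0$, the cosine factor absorbs the $t^2$ term, so $|H(t+iy)|\le e^{-\Lambda Sy+K_1\Lambda y^2/p}$ for a constant $K_1\ge1$. The $s$-th Fourier coefficient of $t\mapsto H(t+iy)$ is $q_se^{-sy}$. Hence
$$|q_s|\le\exp\big[y(s-\Lambda S)+K_1\Lambda y^2/p\big].$$
Choosing $|y|=p^2/(16K_1)$, with sign opposite to that of $s-\Lambda S$, gives
$$|q_s|\le e^{-p^3\Lambda/(256K_1)}\quad\text{whenever }|s-\Lambda S|\ge p\Lambda/8. \tag{8}$$

Next we choose a filter. Put $L=\lceil4\Lambda/p\rceil$ and $J=\lceil p\Lambda/16\rceil$. Let $w_0$ be the $2L$-periodic function on $\mathbb Z$ equal to $1$ on $[0,L)$ and to $-1$ on $[-L,0)$. Set $w(s)=J^{-1}\sum_{i=0}^{J-1}w_0(s+i)$.

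Then $|w|\le1$, and $w(s)=\mathrm{sgn}\,s$ for $J\le|s|\le L-J$. In particular, $w(s)=\mathrm{sgn}\,S$ whenever $|s-\Lambda S|<p\Lambda/8$.

Write $w(s)=\sum_{-L<l\le L}\hat w_le^{it_ls}$ with $t_l=\pi l/L$. Summing geometric series gives $\hat w_0=0$ and
$$|\hat w_l|\le\frac1{|l|}\min\Big\{1,\frac L{J|l|}\Big\}.$$
Since $L/J=O(p^{-2})$, the number $h=1/\sum_l|\hat w_l|$ lies in $[c/\log(1/p),1]$. Define
$$\tau_l=\kappa\sin t_l,\qquad a_l=h\,\hat w_l\cos^{2N}(t_l/2).$$
These numbers do not depend on $\boldsymbol\theta$. Definition 2 gives $\|g_{\tau_l}\|_\infty^m\le e^{K\Lambda t_l^2}$, so Eq. (7) implies Eq. (3) for large $K_0$.

Finally,
$$\sum_la_l\Gamma(t_l)=h\sum_sq_sw(s)=h\,\mathrm{sgn}\,S+h\sum_sq_s\,[w(s)-\mathrm{sgn}\,S].$$
Only the indices covered by Eq. (8) contribute to the last sum. Their number is polynomial in $m$, whereas $p^3\Lambda\ge\Lambda^{1/4}$ is at least a fixed positive power of $m$. This proves Eq. (4). ∎

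### From Lemma 1 to a plateau

Suppose that $F$ is the cost of a $D$-fold circuit. Consider
$$\Omega'=\Big\{\tfrac p2\le|S|\le\tfrac1p,\quad\Big|\sum_jb_r(\theta_j)\Big|\le\tfrac{\sqrt m}\kappa\ \text{ for }2\le r<k\Big\}.$$
The variable $S$ is symmetric and has variance $1/2$. The Berry–Esseen, Chebyshev and Hoeffding inequalities give
$$\Pr[\boldsymbol\theta\notin\Omega']\le\frac p{\sqrt\pi}+O(m^{-1/2})+\frac{p^2}2+Ke^{-c/\kappa^2}\le p .$$
Each sign of $S$ thus occurs within $\Omega'$ with probability at least $1/4$. By Eq. (4), $\mathrm{Var}\,F\ge h^2/5$ for large $m$.

The function $S$ is 1-Lipschitz, and $\sum_jb_r(\theta_j)$ is $O(\sqrt m)$-Lipschitz. Start in $\Omega'$, move by at most $p/8$, and then change one coordinate arbitrarily. The resulting point lies in $\Omega$ and has the same sign of $S$. Bernstein's inequality on that coordinate circle gives
$$|\partial_jF|\le De^{-cp^3\Lambda}$$
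throughout the ball of radius $p/8$. After decreasing $c$ to absorb the factor $D\sqrt m$, we obtain Eq. (6) with $m^\gamma=\Lambda$.

It remains to realize $F$ as a cost. Put $\pi_l=|a_l|\,\|g_{\tau_l}\|_\infty^m$. By Eq. (3), we can prepare a label register and a probe qubit in the state
$$\sum_l\sqrt{\pi_l}\,|l\rangle\,\frac{e^{i\arg a_l}|0\rangle+|1\rangle}{\sqrt2}+\sqrt{1-\textstyle\sum_l\pi_l}\;|\!\perp\rangle|0\rangle .$$
This takes $O(\log m)$ qubits and $\mathrm{poly}(m)$ fixed gates.

Suppose that, for label $l$, the remaining qubits end in the state $\Psi_l^+$ when the probe is $0$ and in $\Psi_l^-$ when it is $1$. For a Pauli operator $Q$, the expectation of $X_{\rm probe}\otimes Q$ equals $F$ provided that
$$\langle\Psi_l^-|Q|\Psi_l^+\rangle=\prod_j\frac{g_{\tau_l}(\theta_j)}{\|g_{\tau_l}\|_\infty}. \tag{9}$$
In the constructions below, only fixed gates are controlled on the label and the probe. The parameterized rotations are common to all branches.

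### Proof of Theorem 1

With $x=\cos\theta$, let
$$g_\tau=\big(1-\tfrac{\tau^2}4\big)\big(1+\tfrac{\tau^2}4+i\tau x-\tfrac{\tau^2x^2}2\big).$$
For $\tan\epsilon=\tau/2$, this is $1-\tau^4/16$ times the right side of Eq. (5). Hence, for small real $\tau$, we have $\|g_\tau\|_\infty=1-\tau^4/16$ and $|g_\tau|^2=1+O(\tau^4)$.

The shift $\theta\mapsto\theta+\pi$ conjugates $g_\tau$, so $2\,\mathbf E\log g_\tau=\mathbf E\log|g_\tau|^2=O(\tau^4)$. Thus $g$ has order four, and $\Lambda=m^{1/3}$.

Start $m$ data qubits in $|0\rangle$. Apply $U=\bigotimes_jR_y(\theta_j)$, then
$$G=\sum_l|l\rangle\langle l|\otimes\exp\Big(i\epsilon_lZ_{\rm probe}\sum_jZ_j\Big),\qquad\tan\epsilon_l=\tau_l/2,$$
and then $U^\dagger$. On unused labels, $G$ acts as the identity. The branch states are $\Psi_l^\pm=\bigotimes_je^{\pm i\epsilon_lA(\theta_j)}|0\rangle$. By Eq. (5), they satisfy Eq. (9) with $Q=Z^{\otimes m}$. ∎

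### Proof of Theorem 2

Write $z=e^{i\theta}$. We use two standard facts.

The first is the Fejér–Riesz theorem [13]. A positive semidefinite scalar or matrix trigonometric polynomial of degree $D$ equals $M(z)^\dagger M(z)$ on the unit circle, for a polynomial $M$ of the same matrix size and of degree at most $D$.

The second concerns a $\mathbb C^2$-valued polynomial $v(z)$ of degree at most $D$ with unit norm on the circle. The state $e^{-iD\theta/2}v(z)$ can be prepared from $|0\rangle$ with $D$ gates $R_z(\theta)$ and fixed single-qubit gates [10]. Indeed, the coefficients $v_0$ and $v_D$ are orthogonal. A fixed unitary makes them proportional to $|0\rangle$ and $|1\rangle$, respectively. Applying $\mathrm{diag}(1,z^{-1})$ then lowers the degree, and induction finishes the argument.

**(a)** Let
$$g_\tau=1+i\tau\cos\theta-\tfrac{\tau^2}2e^{i\theta}\cos\theta .$$
Then $\log g_\tau=i\tau\cos\theta-\tfrac i4\tau^2\sin2\theta+O(\tau^3)$. So $g$ has order three, and $\Lambda=m^{1/4}$.

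The function $P(z)=zg_\tau/\|g_\tau\|_\infty$ is a polynomial of degree at most three. By the Fejér–Riesz theorem applied to $1-|P|^2$, it is the first component of a unit vector polynomial $v$ of degree at most three.

Use one work qubit and a counter with more than $m$ states. For $j=1,\dots,m$ in turn, run a three-rotation circuit with angle $\theta_j$ on the work qubit. Then increment the counter, controlled on the work qubit being $1$. For label $l$, use the circuit for $v$ with $\tau=\tau_l$ in the $+$ branch, and the circuit for $z|0\rangle$ in the $-$ branch.

Omit the phase common to both branches. The $-$ branch ends in $\prod_jz_j\,|0\rangle|0\rangle$. In the $+$ branch, the counter stays at zero only if the work qubit is $0$ after every step. The amplitude of $|0\rangle|0\rangle$ is therefore $\prod_jP(z_j)$. This gives Eq. (9) with $Q=1$, on $O(\log m)$ qubits in total.

**(b)** Let $B(s)=\prod_i(1-s/s_i)$, where $s_i$ runs over the $D$ roots of $1+(-s^2)^D$ in the left half-plane. This is the Butterworth polynomial of filter design. It has real coefficients, $B'(0)>0$, and $|B(iu)|^2=1+u^{2D}$ for real $u$.

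Put $g_\tau=B\big(i\tau\cos\theta/B'(0)\big)$. The conjugation argument used for Theorem 1 shows that $g$ has order $2D$. Hence $\Lambda=m^{(D-1)/(2D-1)}$.

With $f=g_\tau/\|g_\tau\|_\infty$, factor
$$\begin{pmatrix}1&f\\ \bar f&1\end{pmatrix}=M(z)^\dagger M(z).$$
The two columns of $M$ are unit vector polynomials of degree at most $D$, and their inner product is $f$. On data qubit $j$, prepare the first column in the $-$ branch and the second in the $+$ branch, with $\tau=\tau_l$ and angle $\theta_j$. This gives Eq. (9) with $Q=1$. ∎

### Proof of Theorem 3

By Eq. (1), some derivative $f=\partial_jC$ has $\mathbf Ef^2\ge m^{-a-1}$. Since $|f|\le D$,
$$\Pr\big[f^2\ge m^{-a-1}/2\big]\ge m^{-a-1}/(2D^2). \tag{10}$$

We show that $\ell=\log|f|$ is concentrated. As in other small-ball estimates [14], we factor $f$ in one variable. For almost every value of the other angles, $\ell$ is a constant plus at most $2D$ terms $Y=\log|1-\alpha e^{i\theta}|$ with $|\alpha|\le1$.

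Each such term has mean zero and satisfies $\log|\sin(\theta+\arg\alpha)|\le Y\le\log2$. Hence $\mathbf Ee^{|Y|/2}\le K$, and so $\mathbf Ee^{uY}\le e^{Ku^2}$ for $|u|\le1/4$. Let $\mathbf E_i$ denote the average over $\theta_i$. Hölder's inequality gives
$$\mathbf E_i\,e^{u(\ell-\mathbf E_i\ell)}\le e^{KD^2u^2}\qquad\text{for }|u|\le1/(8D).$$

By Jensen's inequality, the same bound holds for the martingale increments obtained by revealing the angles in order. Thus $\mathbf Ee^{u(\ell-\mathbf E\ell)}\le e^{KmD^2u^2}$. Chernoff's bound now gives
$$\Pr\big[|\ell-\mathbf E\ell|>K\sqrt{m\log m}\big]\le m^{-a-2}$$
for a suitable $K=K(D,a)$. Comparison with Eq. (10) shows that $\mathbf E\ell\ge-O(\sqrt{m\log m})$. A second use of the concentration bound proves the theorem. ∎

### Proof of Theorem 4

We use the two-constants theorem [15]. Suppose that an analytic function on a bounded domain is continuous up to the boundary and bounded by $M$. Suppose also that it is bounded by $\varepsilon$ on a boundary set of harmonic measure $\alpha$ seen from $z$. Then its modulus at $z$ is at most $\varepsilon^\alpha M^{1-\alpha}$.

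Put $f=C-\lambda$, so that $|f|\le2$, and let $\chi(\xi)=\mathbf E[fe^{i\xi S_\varphi}]$. Constants may now depend on $\varphi$, $I$ and $\eta$.

**Step 1: decay from the degree.** Let $D\in\{1,2\}$. We claim that, for all small real $t$, every complex trigonometric polynomial $g$ of degree at most $D$ satisfies
$$|\mathbf E[ge^{-it\varphi}]|\le(1-ct^{2D})\|g\|_\infty. \tag{11}$$

Suppose not. After adjusting phases, there is a sequence $t\to0$ with polynomials $|g|\le1$ such that $\mathbf E[ge^{-it\varphi}]=1-o(t^{2D})$. Then
$$\|g-e^{it\varphi}\|_2=o(|t|^D),\qquad\mathbf E(1-|g|^2)=o(t^{2D}).$$
Since $1-|g|^2\ge0$, every nonconstant Fourier coefficient of $|g|^2$ is $o(t^{2D})$.

Write $g_r$ and $\varphi_r$ for Fourier coefficients, and put $u_r=\overline{g_{-r}}$. For $r\ge1$, the first estimate gives
$$g_r=it\varphi_r+o(t),\qquad u_r=-it\varphi_r+o(t).$$
Hence $\varphi$ has degree at most $D$. The coefficient of $|g|^2$ at frequency $2D$ is $g_Du_D=t^2\varphi_D^2+o(t^2)$, so $\varphi_D=0$. For $D=1$, this contradicts $\varphi\ne0$.

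For $D=2$, we must have $\varphi_1\ne0$. The errors above improve to $O(t^2)$, and we have $g_0=1+O(t^2)$ and $g_2,u_2=O(t^2)$. The coefficients of $|g|^2$ at frequencies three and two are
$$g_2u_1+g_1u_2=it\varphi_1(u_2-g_2)+O(t^4),$$
$$g_2\bar g_0+g_1u_1+g_0u_2=g_2+u_2+t^2\varphi_1^2+O(t^3).$$
Both are $o(t^4)$, so $g_2$ and $u_2$ both equal $-t^2\varphi_1^2/2+O(t^3)$. The coefficient at frequency four is then $t^4\varphi_1^4/4+O(t^5)$, which is a contradiction. This proves Eq. (11).

Apply Eq. (11) to one variable at a time, with $t=-\xi/\sqrt m$. Each partial average still has degree at most $D$ in the remaining variables. Thus, for some $t_0>0$,
$$|\chi(\xi)|\le2\exp\big(-c\,\xi^{2D}/m^{D-1}\big)\qquad\text{for }|\xi|\le t_0\sqrt m. \tag{12}$$

**Step 2: decay from the echo structure.** The cost of an echo circuit is a linear combination of the $2^{8n}$ entries of $\mathcal U=U^{\otimes2}\otimes\bar U^{\otimes2}$, with coefficients of modulus at most one. The matrix $\mathcal U$ is a product of fixed unitaries and one factor $\sum_{|r|\le2}e^{ir\theta_j}\Pi_{j,r}$ for each $j$, where the projectors $\Pi_{j,r}$ are mutually orthogonal for fixed $j$.

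Let $\mu_r(\zeta)=\mathbf Ee^{ir\theta+\zeta\varphi(\theta)}$. On a small fixed disk about zero, $|\mu_r|\le1/2\le|\mu_0|$ for $r=\pm1,\pm2$. Averaging each factor of $\mathcal U$ against $e^{\zeta\varphi(\theta_j)}/\mu_0(\zeta)$ therefore gives a contraction. Consequently,
$$T(\zeta)=\mathbf E\big[fe^{\zeta\sum_j\varphi(\theta_j)}\big]/\mu_0(\zeta)^m$$
is analytic and bounded by $2^{8n}+1$ on the disk.

For real $\zeta$, the value $T(\zeta)$ is an average of $f$ under a probability measure, so $|T(\zeta)|\le2$. In either half-disk, the circular arc has harmonic measure $O(|t|)$ seen from $it$. Hence $|T(it)|\le2e^{Kn|t|}$. Since $|\mu_0(it)|\le e^{-ct^2}$ for small $t$, decreasing $t_0$ gives
$$|\chi(\xi)|\le2\exp\big(Kn|\xi|/\sqrt m-c\,\xi^2\big)\qquad\text{for }|\xi|\le t_0\sqrt m. \tag{13}$$

**Step 3: continuation from the terrace.** Let $\Delta$ equal $1$, $m^{1/3}$ or $\min\{m^{1/3},1+n/\sqrt m\}$ in cases (a), (b) and (c), respectively. For any fixed $R$, Eqs. (12) and (13) give
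$$|\chi(\xi)|\le2e^{-(R+1)|\xi|}\qquad\text{for }K_R\Delta\le|\xi|\le t_0\sqrt m. \tag{14}$$

Let $\tilde S$ be $S_\varphi$ plus an independent centered Gaussian of variance $v=m^{-2/5}$. By Chebyshev's inequality, we can fix $R$ so that $I\subset(-R/2,R/2)$ and $\Pr[|\tilde S|\ge R/2]\le\eta/4$. Let $x_0$ be the midpoint of $I$, and let $I'$ be its closed middle half. Define
$$\Phi(x)=\mathbf E\big[f\,(\mathbf 1\{\tilde S\le x\}-\mathbf 1\{\tilde S\le x_0\})\big].$$
This function is entire, because
$$\Phi'(x)=\frac1{2\pi}\int\chi(\xi)\,e^{-v\xi^2/2}e^{-i\xi x}\,d\xi .$$

We need three bounds on $\Phi$.

1. On the disk $|x|\le R$, we have $|\Phi|\le e^{K\Delta}$. To see this, use $|\chi|\le2$ for $|\xi|\le K_R\Delta$ and Eq. (14) in the middle range. For $|\xi|>t_0\sqrt m$ and large $m$, use $v\xi^2/2\ge(R+1)|\xi|$.
2. On $I'$, we have $|\Phi|\le\delta+4e^{-cm^{2/5}}$. Indeed, $\tilde S\in I'$ implies $S_\varphi\in I$ unless the Gaussian has modulus at least $|I|/4$.
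3. Since $|\mathbf Ef|\ge\eta$, we have $|\Phi(R/2)-\Phi(-R/2)|\ge\eta/2$.

Apply the two-constants theorem in the disk slit along $I'$, at whichever of $\pm R/2$ has $|\Phi|\ge\eta/4$. The harmonic measure of the slit seen from either point is a positive constant. Therefore
$$\delta+4e^{-cm^{2/5}}\ge e^{-K\Delta}.$$
Because $\Delta\le m^{1/3}$, the second term on the left is negligible for large $m$. This proves (a), (b) and the first inequality in (c). The second inequality in (c) follows by treating $m\le n^{6/5}$ and $m>n^{6/5}$ separately.

**Attainment.** Take the circuit of Theorem 1 with a small fixed $p$, and let $\lambda=h$. Equation (4) and the symmetry of $S$ give $|\mathbf EC|\le2p+o(1)$. This is less than $h/2$ when $p$ is small enough, because $h\ge c/\log(1/p)$.

By Hoeffding's inequality, the part of $\{1/2\le S\le1\}$ outside $\Omega$ has probability at most $Ke^{-c/\kappa^2}=Ke^{-cm^{1/3}}$. Equation (4) controls the rest, so $\delta=e^{-\Omega(m^{1/3})}$. ∎
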